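# PROPER LEARNING OF SIGNED NARROW RELU NETWORKS AT THE OPTIMAL UNIFORM RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known learners for signed width-$k$ ReLU networks under Gaussian inputs pay at least a power of the inverse accuracy that grows with $k$. We remove this growth and determine the right power. For normalized, bias-free networks, with no separation assumption, we give a proper learner that reaches error $\eta$ at every point of the unit ball. It uses $2^{\mathrm{poly}(k)}\widetilde O(d/\eta)$ noiseless examples and $2^{\mathrm{poly}(k)}\widetilde O(d^2/\eta)$ real-arithmetic operations, which is nearly linear in the size of its input. Every learner needs $\Omega(d/\eta)$ examples. For squared $L_2$ error $\varepsilon$, our bounds replace $\varepsilon^{-O(k^2)}$ by $\varepsilon^{-1/2}$. The statistical rate for that loss is $\varepsilon^{-1/3}$, but an efficient learner with exponent below $1/2$ would solve a problem that is hard for statistical queries. The proof learns one linear piece at a time, using a second-moment signal whose strength depends only on $k$.

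## 1 INTRODUCTION

A basic question in learning theory is how much data and computation it takes to reconstruct a small neural network from its values at random inputs. The standard test case is a linear combination of $k$ ReLUs of a Gaussian vector in $\mathbb R^d$. When the coefficients have both signs, neurons can cancel almost completely, and the target may differ from a much simpler function only on a thin set.

For such networks, filtered PCA takes time exponential in the inverse squared error $1/\varepsilon$ (Chen et al., 2022), and moment methods take time $(dk/\varepsilon)^{O(k)}$ (Diakonikolas & Kane, 2024). Anonymous (2026) recently gave a proper learner that, up to a function of $k$, uses $\varepsilon^{-O(k^2)}\widetilde O(d)$ examples and $\varepsilon^{-O(k^2)}\widetilde O(d^2)$ operations. That work asks whether the accuracy exponent can be reduced while keeping the dependence on $d$.

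We reduce it to $1/2$ at every width, in both examples and operations. The output remains proper, and it is accurate at every input. For this stronger guarantee our sample bound is optimal jointly in dimension and accuracy, up to logarithms.

### 1.1 Main Result

Write $\sigma(t)=\max(t,0)$, and let $\mathcal F_k$ be the class of networks

$$F(x)=\sum_{i=1}^k a_i\sigma(\langle u_i,x\rangle),\qquad \|u_i\|\le1,\quad \sum_i|a_i|\le1 .$$

Examples are independent pairs $(X,F(X))$ with $X\sim\mathcal N(0,I_d)$. Put $\|f\|_\infty=\sup_{\|x\|\le1}|f(x)|$. Throughout, $g(k)$ is a factor of size at most $2^{\mathrm{poly}(k)}$ that may vary between occurrences. Every poly and polylog has absolute degree.

**Theorem 1 (Proper learning in uniform error).** *There is a randomized real-arithmetic algorithm with the following guarantee for all $k,d\ge1$, $F\in\mathcal F_k$ and $\eta,\delta\in(0,1)$. It uses*

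$$g(k)\,\frac d\eta\,\mathrm{polylog}\frac{2d}{\eta\delta}\ \text{ examples and }\ g(k)\,\frac{d^2}\eta\,\mathrm{polylog}\frac{2d}{\eta\delta}\ \text{ operations},$$

*and with probability at least $1-\delta$ it returns $\widehat F\in\mathcal F_k$ with $\|F-\widehat F\|_\infty\le\eta$. In particular, it achieves $\mathbb E(F(X)-\widehat F(X))^2\le\varepsilon$ with $g(k)\widetilde O(d/\sqrt\varepsilon)$ examples and $g(k)\widetilde O(d^2/\sqrt\varepsilon)$ operations.*

The next theorem shows how little room is left. For odd $m$, an *$m$-sector function* is a Boolean function on $\mathbb R^d$ that alternates between $\pm1$ on $2m$ equal sectors of an unknown plane.

**Theorem 2 (Limits on the accuracy exponent).** *Consider learners for $\mathcal F_k$, proper or not, with success probability $2/3$. Let $k\ge3$, let $d$ be sufficiently large, and let $\eta,\varepsilon$ be sufficiently small.*

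*(a) Uniform error $\eta$ requires $\Omega(d/\eta)$ examples.*

*(b) Squared error $\varepsilon$ requires $\Omega(d\varepsilon^{-1/3})$ examples. With unlimited computation, $g(k)\widetilde O(d\varepsilon^{-1/3})$ suffice.*

*(c) Suppose that, for constants $b,K>0$ and some function $G$, squared error $\varepsilon$ is achievable for all $k$ with $G(k)d^K\varepsilon^{-1/2+b}$ examples and $G(k)(d/\varepsilon)^K$ time. Then $m$-sector functions can be learned to error $1/10$, with probability $1/2$, in time $G'(m)d^{K'}$, where $K'$ does not depend on $m$. Statistical query algorithms for this task have complexity $d^{\Omega(m)}$.*

Parts (a) and (b) are unconditional. Part (c) is evidence, and not a proof, that $1/2$ is the best efficient exponent for squared error. Theorem 1 is proved in Section 6 and Theorem 2 in Appendix D.

### 1.2 Proof Overview

The target is linear on each cell of its hyperplane arrangement. We learn one slope very accurately, discard the examples explained so far, and repeat. Accuracy enters polynomially only through the wait for unexplained examples and through a final test.

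**Unexplained inputs lie in thin wedges.** Slopes are affine in the activation pattern, so the known slopes explain an affine subspace of patterns. Under every centered Gaussian, each remaining cell lies in a wedge whose mass is comparable to the total unexplained mass, or smaller (Section 3).

**A signal that does not depend on accuracy.** We seek a coarse linear relation between input and label on one heavy cell. Until the known directions contain one, a filtered second moment has norm at least $2^{-\mathrm{poly}(k)}$. Otherwise many slopes would have widely separated sizes on one wedge, contradicting their affine dependence (Section 4).

**Geometric refinement and proper output.** Rejection sampling magnifies the cell and restores the same problem, so logarithmically many coarse relations give an accurate slope. Once the unexplained mass is below roughly $\eta$, the slopes determine the network up to merging nearly parallel neurons (Section 5).

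### 1.3 Related Work

Table 1: Learning bias-free ReLU networks from Gaussian examples to squared error $\varepsilon$, at constant confidence.

| Work | Output coefficients | Running time |
|---|---|---|
| Zheng (2026); Diakonikolas et al. (2026) | Nonnegative | $\mathrm{poly}(d,k,1/\varepsilon)$ |
| Liu & Yan (2026) | At most $r$ negative, $r\ge1$ | $2^{O(r^3)}(2/\varepsilon)^{O(r^2)}\mathrm{poly}(d,k)$ |
| Chen et al. (2022) | Signed | $\exp(\mathrm{poly}(k/\varepsilon))\widetilde O(d^2)$ |
| Diakonikolas & Kane (2024) | Signed | $(dk/\varepsilon)^{O(k)}$ |
| Anonymous (2026) | Signed | $\varepsilon^{-O(k^2)}\widetilde O_k(d^2)$ |
| Theorem 1 | Signed | $2^{\mathrm{poly}(k)}\widetilde O(d^2\varepsilon^{-1/2})$ |

**Function learning.** The closest work is Anonymous (2026). We take from it the idea of stretching the unknown directions, simulating the stretch through homogeneity, and reading the scale derivative as the trace of a second moment. Liu & Yan (2026) use these ideas too. In both papers the signal shrinks with $\varepsilon$, whereas ours does not. Our sample lower bounds use a three-neuron bump that Anonymous (2026, Appendix D) considers for another purpose. Growing a subspace from label-filtered moments follows Chen et al. (2022), and Chen et al. (2023) cluster neurons at a gap between scales.

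**Localization and peeling.** Learning one linear piece and removing its examples is a known strategy for mixtures of regressions (Li & Liang, 2018). Diakonikolas et al. (2018) localize Gaussians by rejection sampling. Diakonikolas et al. (2026) combine coarse recovery, rejection sampling and list pruning for positive networks. Our refinement has that outline. Their tests rely on positivity to track neurons, so we track cells instead.

**Lower bounds.** The hidden-plane construction behind Theorem 2(c) is due to Diakonikolas et al. (2020). Berner et al. (2023) show that uniform accuracy can require exponentially many examples for larger architectures.

## 2 PRELIMINARIES

**Patterns, cells and slopes.** By homogeneity we may assume $\|u_i\|=1$. Put $M=2^k$. A *pattern* $J\in\{0,1\}^k$ has a *cell* and a *slope*,

$$C_J=\{x:(2J_i-1)\langle u_i,x\rangle>0\text{ for all }i\},\qquad c_J=\sum_iJ_ia_iu_i,$$

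and $F(x)=\langle c_J,x\rangle$ on $C_J$. For an affine subspace $\mathcal A\subseteq\mathbb R^k$, possibly empty, the *unexplained set* is $U_{\mathcal A}=\bigcup_{J\notin\mathcal A}C_J$. If a pattern is an affine combination $\sum_j\lambda_jJ_j$ of affinely independent patterns, Cramer's rule for $0/1$ matrices of order at most $k+1$ gives

$$\sum_j|\lambda_j|\le(k+2)!.\tag{1}$$

**Gaussians on cones.** Let $\gamma$ be the standard Gaussian measure. We write $\mathbb P_G$, $\mathbb E_G$ and $\|\cdot\|_G$ for probability, expectation and $L_2$ norm under $\gamma$ conditioned on $G$. Suppose $G$ is a cone determined by the projection $P_Vx$, where $\dim V=n$. Under $\mathbb P_G$, the radius $\|P_Vx\|$, the direction of $P_Vx$, and $P_{V^\perp}x$ are independent. The radius has law $\chi_n$, and $P_{V^\perp}x$ is standard Gaussian. Hence, however small $\gamma(G)$ is,

$$|\langle b,x\rangle|\text{ is stochastically dominated by }\|b\|\chi_{n+1}\text{ for every }b.\tag{2}$$

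**Log-concavity.** A Gaussian conditioned on a convex set is log-concave, and so are its linear images. For an absolute $K_0\ge1$, every nonzero real log-concave $\xi$ and $t>0$ satisfy

$$\mathbb P(|\xi|\le t)\le K_0t/\|\xi\|_2,\tag{3}$$

$$\mathbb P(|\xi|>t\|\xi\|_2)\le e^{1-t}.\tag{4}$$

Also, a log-concave density on $\mathbb R^n$ with covariance at least $b^2I$ is bounded by $(2^8\sqrt n/b)^n$. Inequality (3) is the degree-one case of Carbery & Wright (2001). The other two facts are in Lovász & Vempala (2007, Section 5).

**Complexity conventions.** Arithmetic, comparisons, square roots, exponentials, and uniform or Gaussian draws have unit cost.

## 3 UNEXPLAINED INPUTS AND THIN WEDGES

If few inputs are unexplained, then $\mathcal A$ contains every pattern in which nearly parallel neurons switch together. Put $\kappa=3(128k^2)^{k^2}$.

**Lemma 3 (Clusters).** *Suppose $\gamma(U_{\mathcal A})\le p$, where $0<p\le1/(16k\kappa)$. Then there are a partition of $[k]$ into clusters $S$, unit vectors $v_S$, and signs $\varsigma_i$ with the following properties. Writing $S(i)$ for the cluster of $i$, the angle between $\varsigma_iu_i$ and $v_{S(i)}$ is at most $\kappa p$. For every choice of signs $t=(t_S)$, the pattern*

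$$J(t)_i=(1+\varsigma_it_{S(i)})/2$$

*belongs to $\mathcal A$.*

*Proof sketch.* Cluster at a scale where the pairwise angles have a gap. With probability above $2p$, reflecting a Gaussian point in $v_S^\perp$ switches exactly the neurons of $S$. For some such pair both points are explained, so this switch is a direction of $\mathcal A$. Appendix A has the details.

Let $\mathcal G$ consist of the whole space and the *wedges* $\{x:\pm\langle u_i,x\rangle>0,\ \pm\langle u_j,x\rangle>0\}$. These are at most $5k^2$ convex cones.

**Corollary 4 (Wedges).** *Let $\nu$ be any nondegenerate centered Gaussian measure. Every nonempty cell in $U_{\mathcal A}$ lies in some $G\in\mathcal G$ with $\nu(G)\le16k\kappa\,\nu(U_{\mathcal A})$.*

*Proof.* A linear change of variables makes $\nu$ standard. Put $p=\nu(U_{\mathcal A})$. If $p>1/(16k\kappa)$, take the whole space. Otherwise apply Lemma 3. The cell's pattern is not of the form $J(t)$, so some $i,j$ in one cluster satisfy $\langle\varsigma_iu_i,x\rangle>0>\langle\varsigma_ju_j,x\rangle$ on the cell. This wedge has mass at most $\kappa p/\pi$. □

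## 4 DETECTING AND ESTIMATING A LINEAR RELATION

This section will be applied to rescaled residuals, so we allow slightly more general labels. For $H\ge2M$, an *$H$-instance* consists of nonzero vectors $u_1,\dots,u_k$, a set $U=U_{\mathcal A}$, a nonempty cell $C\subseteq U$, and a function $r$, subject to three conditions:

- $r(x)=\langle r_J,x\rangle$ on $C_J$, where $J\mapsto r_J$ is affine.
- All $u_i$ and $r_J$ lie in a subspace $V$ of dimension at most $k+1$.
- $\gamma(C)\ge\gamma(U)/H$ and $\|r\|_C\le H$.

Neither $1/\gamma(U)$ nor the norms $\|r_J\|$ are assumed bounded.

For a matrix $B$ with $\ell\ge0$ orthonormal rows, put $w_B=(Bx,r(x))\in\mathbb R^{\ell+1}$. We say that $B$ *exposes* $C$ if $\|\langle\theta,w_B\rangle\|_C\le1/H$ for some unit $\theta$. This holds when the rows span $V$, since $r$ is linear on $C$.

For an integer $R$, take the multilinear tent functions of the grid $R^{-1}\mathbb Z^{\ell+1}\cap[-R,R]^{\ell+1}$, and compose them with coordinatewise clipping to $[-R,R]$. Call this family $\Psi$. For $\ell\le k+1$ it has at most $(3R^2)^{k+2}$ members. They take values in $[0,1]$ and are $R\sqrt{k+2}$-Lipschitz. Define

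$$\Sigma_\psi(B)=(I-B^\top B)\,\mathbb E_U\big[\psi(w_B)(xx^\top-I)\big]\,(I-B^\top B).$$

If the rows of $B$ span $W\subseteq V$, this matrix has range in $V\cap W^\perp$, because $P_{V^\perp}x$ is an independent standard Gaussian.

**Proposition 5 (A signal independent of accuracy).** *There is an integer $R=H^{\mathrm{poly}(k)}$, depending only on $H$ and $k$, such that the following holds in every $H$-instance. If the rows of $B$ lie in $V$ and $B$ does not expose $C$, then*

$$\max_{\psi\in\Psi}\|\Sigma_\psi(B)\|_{\rm op}\ge\lambda:=R^{-1}(3R^2)^{-(k+2)}.$$

*Proof.* Only $P_Vx$ matters, so we work in $V$. Let $W$ be the row space, $w=w_B$, and $q(x)=\|P_{W^\perp}x\|^2-\dim W^\perp$. Then $\operatorname{tr}\Sigma_\psi(B)=\mathbb E_U[\psi(w)q]$. Let $\Phi_L$ be the set of $L$-Lipschitz functions $\mathbb R^{\ell+1}\to[-1,1]$ that are unchanged when the last coordinate is clipped to $[-L,L]$. Set

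$$\rho=\frac1{8K_0H^2},\qquad n_*=5k^2(k+3),\qquad \overline T=\Theta^{n_*},\qquad L=\overline T^{\,k+2}/\rho,$$

where $\Theta=H^{\mathrm{poly}(k)}\ge2$ is chosen in Step 4. Steps 1–4 refute the assumption

$$|\mathbb E_U[\phi(w)q]|\le1/L\quad\text{for all }\phi\in\Phi_L.\tag{5}$$

*Step 1: stretching changes little.* Let $\gamma_T=\mathcal N(0,P_W+T^2P_{W^\perp})$. For $f\in\Phi_{1/\rho}$, put $h_f(T)=\mathbb E_{\gamma_T}[\mathbf 1_Uf(w)]/\gamma(U)$. Differentiate the Gaussian density in $T$, then substitute $Tx$ for $x$. Since $U$ is a cone and $w$ is homogeneous,

$$Th_f'(T)=T^\ell\,\mathbb E_U\big[e^{-(T^2-1)\|Bx\|^2/2}f(Tw)\,q\big].$$

For $1\le T\le\overline T$, the factor multiplying $q$ is a $(2T/\rho)$-Lipschitz function of $w$ and belongs to $\Phi_L$. Thus (5) gives

$$|h_f(T)-h_f(1)|\le\overline T^{\,k+2}/L=\rho .\tag{6}$$

Taking $f=1$ shows that $\gamma_T(U)\le2\gamma(U)$.

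*Step 2: a nondegenerate slope at every scale.* Fix $T\in[1,\overline T]$. For each nonempty cell $C_J\subseteq U$, choose a unit $\theta_J$ minimizing $\mathbb E_{\gamma_T}[\mathbf 1_{C_J}\langle\theta_J,w\rangle^2]$. The function

$$f(w)=\min\Big\{1,\ (4H-\|w\|)_+,\ \min_J\big(|\langle\theta_J,w\rangle|/\rho-1\big)_+\Big\}$$

belongs to $\Phi_{1/\rho}$. Since $B$ does not expose $C$, (3) gives $\mathbb P_C(|\langle\theta_J,w\rangle|\le2\rho)\le1/(4H)$ for each of the at most $H$ patterns. Also $\mathbb E_C\|w\|^2\le k+1+H^2\le2H^2$, so $\mathbb P_C(\|w\|>3H)\le1/4$. Hence $f(w)=1$ on at least half of $C$, and $h_f(1)\ge1/(2H)$.

By (6), $h_f(T)\ge1/(4H)$. Therefore, for some cell $C_J\subseteq U$, the set $Z=C_J\cap\{f(w)>0\}$ has $\gamma_T(Z)\ge\gamma(U)/(4H^2)$. Corollary 4 gives $G\in\mathcal G$ containing $C_J$ with $\gamma_T(G)\le32k\kappa\gamma(U)$. We use the subscript $G,T$ for $\gamma_T$ conditioned on $G$. Then

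$$\mathbb P_{G,T}(Z)\ge\beta:=1/(128k\kappa H^2).$$

Let $w_J=(Bx,\langle r_J,x\rangle)$. This map is linear on all of $G$ and equals $w$ on $C_J$. On $Z$ we have $|r|\le4H$, so (3) gives $\|\langle r_J,x\rangle\|_{G,T}\le4K_0H/\beta$. On $Z$ we also have $|\langle\theta_J,w\rangle|\ge\rho$. By the choice of $\theta_J$, every unit $\theta$ then satisfies

$$\mathbb E_{G,T}\langle\theta,w_J\rangle^2\ge\mathbb E_{G,T}\big[\mathbf 1_{C_J}\langle\theta_J,w\rangle^2\big]\ge\beta\rho^2 .$$

After standardizing $\gamma_T$, the cone $G$ and the form $\langle\theta,w_J\rangle$ involve $n\le3$ dimensions. The form is then a $\chi_n$ variable times an independent factor, and $1-(\mathbb E\chi_n)^2/n\ge1/7$. So $w_J$ has covariance at least $(\beta\rho^2/7)I$, which bounds its density by log-concavity.

In summary, there is $\Lambda=H^{\mathrm{poly}(k)}$, independent of $T$ and $\Theta$, such that each $T\in[1,\overline T]$ has a pair $(G,J)$ with

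$$\frac1\Lambda\le\frac{\gamma_T(G)}{\gamma(U)}\le\Lambda,\qquad \|\langle r_J,x\rangle\|_{G,T}\le\Lambda,\qquad w_J\text{ has density at most }\Lambda\text{ under }\mathbb P_{G,T}.\tag{7}$$

*Step 3: the size of this slope at a later scale.* Let $(G,J)$ be the pair at $T$. Suppose the pair at $T'=sT$, with $s\ge2$, has the same $G$. The law of $x/s$ under $\mathbb P_{G,T'}$ has density at most $\Lambda^2s^\ell e^{-(s^2-1)\|Bx\|^2/2}$ with respect to $\mathbb P_{G,T}$. Put $\xi=\langle r_J,x\rangle/s$. Integrating against the density bound in (7) gives

$$\mathbb P_{G,T'}(|\xi|\le t)\le2t\Lambda^3s^\ell\Big(\frac{2\pi}{s^2-1}\Big)^{\ell/2}\le2\cdot3^\ell\Lambda^3t .$$

By (4), we also have $\mathbb P_{G,T'}(|\xi|>t\Lambda)\le\Lambda^2s^\ell e^{1-t}$. These inequalities bound the median of $|\xi|$ from both sides. The $L_2$ norm is comparable to the median by (3). Thus, for some $\Lambda_1=H^{\mathrm{poly}(k)}$ independent of $\Theta$,

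$$s/\Lambda_1\le\|\langle r_J,x\rangle\|_{G,T'}\le\Lambda_1s\log s.\tag{8}$$

*Step 4: affine dependence.* Among the scales $\Theta,\Theta^2,\dots,\Theta^{n_*}$, some $k+3$ share the same $G$. Call them $T_1<\dots<T_{k+2}<T'$, and let $J_a$ be the pattern at $T_a$. The points $J_1,\dots,J_{k+2}\in\mathbb R^k$ are affinely dependent. Take the largest $a$ for which $J_a,\dots,J_{k+2}$ are dependent. Then $r_{J_a}=\sum_{j>a}\lambda_jr_{J_j}$, with coefficients obeying (1). Put $s=T'/T_a$. Since $T'/T_j\le s/\Theta$ for $j>a$, (8) and the triangle inequality give

$$s/\Lambda_1\le(k+2)!\,\Lambda_1\,(s/\Theta)\,n_*\log\Theta .$$

This fails for $\Theta=((k+2)!\,\Lambda_1^2n_*)^2$. So some $\phi\in\Phi_L$ violates (5).

*Step 5: discretization.* Let $R\ge L$, and let $\widetilde\phi$ be the grid interpolant of $\phi$. It is a combination of the members of $\Psi$ with coefficients in $[-1,1]$. Considering $\|Bx\|\le R$ and $\|Bx\|>R$ separately gives

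$$|\phi(w)-\widetilde\phi(w)|\le(L\sqrt{k+2}+2\|x\|)/R.$$

Under $\mathbb P_U$, $\|x\|$ has a $\chi$ law with at most $k+1$ degrees of freedom, and $|q|\le\|x\|^2+k+1$. Taking $R$ to be a large constant multiple of $k^2L^2$ therefore gives $|\mathbb E_U[\widetilde\phi(w)q]|\ge1/(2L)$. Some $\psi$ thus has $|\operatorname{tr}\Sigma_\psi(B)|\ge1/(2L|\Psi|)$. This matrix has rank at most $k+1$, and the claim follows. □

Adding one direction at a time makes the proposition algorithmic.

**Lemma 6 (Finding a relation).** *In an $H$-instance, take $H^{\mathrm{poly}(k)}(d+\log(1/\delta))$ examples $(x,r(x))$ with $x\sim\mathbb P_U$. In $H^{\mathrm{poly}(k)}d^2\,\mathrm{polylog}(2d/\delta)$ operations one can list $H^{\mathrm{poly}(k)}$ unit vectors $(b,t)\in\mathbb R^d\times\mathbb R$ so that, with probability at least $1-\delta$, one satisfies $\|\langle b,x\rangle+tr\|_C\le2/H$.*

*Proof sketch.* After at most $k+1$ additions, the directions expose $C$. Each addition amplifies earlier errors by at most $H^{\mathrm{poly}(k)}$. A net then contains the relation. See Appendix B.

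## 5 ACCURATE SLOPES AND PROPER OUTPUT

### 5.1 Refining and Pruning Windows

We use Lemma 6 only with $H=2^{O(k^2)}$. Accuracy comes from repetition.

**Proposition 7 (One new slope).** *Let $p,\tau,\delta\in(0,1)$. Suppose $U=U_{\mathcal A}$ has $\gamma(U)\ge p$, and let $C=C_{J^*}$ be a cell of largest mass in $U$. Take $g(k)d\,\mathrm{polylog}\frac{2d}{p\tau\delta}$ examples $(x,F(x))$ with $x\sim\mathbb P_U$. In $g(k)d^2\,\mathrm{polylog}\frac{2d}{p\tau\delta}$ operations one can list at most $8M$ vectors so that, with probability at least $1-\delta$, one is within $\tau$ of $c_{J^*}$.*

*Proof.* A *window* is a triple $(A,c,s)$ with $A\in\mathbb R^{k\times d}$, $c\in\mathbb R^d$ and $s>0$. With $y=F(x)$, define its quadratic form and its *sharpness* by

$$Q=\|Ax\|^2+\frac{(y-\langle c,x\rangle)^2}{s^2},\qquad \Pi=\frac{\det(I+A^\top A)^{1/2}}s .$$

The window *fits* if $\mathbb E_CQ\le1$. The window $(0,0,\sqrt k)$ fits, by the radial law on cones.

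*A sharp fitting window gives the slope.* We have $\gamma(C)\ge p/M$. For a unit $b$, the slab $|\langle b,x\rangle|\le\gamma(C)/2$ has Gaussian mass at most $0.4\gamma(C)$. Hence $\|\langle b,x\rangle\|_C\ge p/(3M)$. A fitting window thus has $\|A\|_{\rm op}\le3M/p$ and $\|c-c_{J^*}\|\le3Ms/p$. Consequently

$$\|c-c_{J^*}\|\le(4M/p)^{k+1}/\Pi.\tag{9}$$

We maintain at most $8M$ windows, one of which fits, and double their minimum sharpness in each round. Set

$$D=128K_0M^2\sqrt{k+1},\qquad h=\frac1{10\sqrt k\,D^{k+1}},\qquad H=\frac{22K_0}{h^2}.$$

*Magnifying.* For each window choose $\Gamma$ with $\Gamma^\top\Gamma=I+A^\top A$. Use a Cholesky factor on the row space of $A$ and the identity on its complement, so that products with $\Gamma$ cost $O(kd)$. Accept each fresh example with probability $e^{-\|Ax\|^2/2}$. Pass the accepted pairs $(\Gamma x,r)$, where $r=(y-\langle c,x\rangle)/s$, to Lemma 6.

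The accepted inputs $\Gamma x$ are standard Gaussian conditioned on $\Gamma U$. Their normals $\Gamma^{-\top}u_i$ and slopes $\Gamma^{-\top}(c_J-c)/s$ span at most $k+1$ dimensions. If the window fits, Jensen's inequality shows that the acceptance probability on $C$ is at least $e^{-1/2}$. Hence $\gamma(\Gamma C)\ge\gamma(\Gamma U)/(2M)$ and $\|r\|_{\Gamma C}^2\le e^{1/2}$, so we have an $H$-instance. A fitting window accepts with overall probability at least $1/(2M)$. We cap the number of draws accordingly, and drop any window that accepts too few examples.

For a fitting window, Lemma 6 lists a pair $(b,t)$ for which $\xi=\langle b,\Gamma x\rangle+tr$ satisfies $\mathbb E_C[e^{-\|Ax\|^2/2}\xi^2]\le4/H^2$. Markov's inequality gives

$$\mathbb P_C(\|Ax\|>2)\le\tfrac14,\qquad \mathbb P_C(\|Ax\|\le2,\ |\xi|>11/H)\le4e^2/121<\tfrac14 .$$

Since $\xi$ is linear on $C$, (3) yields $\|\xi\|_C\le22K_0/H=h^2$.

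*Refining.* Each listed pair produces children as follows. The stated bounds on conditional norms are for the pair just found.

If $|t|\ge h$, the child is $(A,\ c-s\Gamma^\top b/t,\ hs)$. Its normalized residual is $\xi/(th)$, so $\mathbb E_CQ\le2$. Its sharpness is $\Pi/h$.

If $|t|<h$, then $\|\langle b,\Gamma x\rangle\|_C\le2h$. Append the row $b^\top\Gamma/(2h)$ to $A$, obtaining $A_+$. This adds at most one to $\mathbb E_CQ$. It multiplies $\det(I+A^\top A)$ by $1+\|b\|^2/(4h^2)\ge1/(4h^2)$. The children are the $k+1$ windows obtained by deleting one row of $A_+$.

To bound the loss from deletion, choose a unit $a\in\mathbb R^{k+1}$ with $A_+^\top a$ orthogonal to every $u_i$. Then $\|A_+^\top a\|^2=\mathbb E_C\langle a,A_+x\rangle^2\le2$. So $N=I+A_+A_+^\top$ has an eigenvalue at most $3$. Its principal $k\times k$ minors sum to $\det N\cdot\operatorname{tr}N^{-1}\ge\det N/3$. Hence some deletion divides the determinant by at most $3(k+1)$.

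In both cases there is a *good child*, with $\mathbb E_CQ\le2$ and sharpness at least $\Pi/(5h\sqrt k)=2D^{k+1}\Pi$. Discard every child whose sharpness is less than $2D^{k+1}$ times its parent's.

*Pruning.* Draw $n$ fresh examples, and say that a child *covers* an example if $Q\le4$ there. Repeatedly select a child that covers at least $n/(8M)$ examples not yet covered, until there is none. At most $8M$ children are selected.

By Hoeffding's inequality, $n=g(k)\log(2/\delta')$ ensures the following with probability $1-\delta'$. For every child, the frequency of the event $\{x\in C,\ Q\le4\}$ is within $1/(64M^2)$ of its probability. For the good child this probability is at least $1/(2M)$, so it covers at least $3n/(8M)$ examples from $C$. Fewer than $n/(8M)$ of these remain uncovered. Some selected child therefore covers at least $n/(32M^2)$ examples from $C$, and has $\mathbb P_C(Q\le4)\ge1/(64M^2)$. Applying (3) to each of its $k+1$ linear forms gives $\mathbb E_CQ\le D^2$.

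Replace each selected child $(A,c,s)$ by $(A/D,c,Ds)$. One of the resulting windows fits. This rescaling divides sharpness by at most $D^{k+1}$, so the minimum sharpness has at least doubled during the round.

By (9), $O(k\log(4M/p)+\log(1/\tau))$ rounds suffice. Divide the failure probability among the rounds, and output the vectors $c$ of the last list. □

### 5.2 Assembling and Selecting a Network

**Lemma 8 (From slopes to a network).** *Suppose $\gamma(U_{\mathcal A})\le p\le1/(16k\kappa)$. Given $\mathcal A$ and vectors with $\|\widehat c_J-c_J\|\le p$ for all patterns $J\in\mathcal A$, one can list $g(k)$ networks in $\mathcal F_k$, one of which has uniform error at most $12k\kappa p$. On every input, the procedure uses at most $g(k)d\log(2/p)$ operations and lists at most $g(k)$ networks, all in $\mathcal F_k$.*

**Lemma 9 (Uniform error is visible).** *There is $\kappa_1=2^{O(k^2)}$ such that every difference $f$ of two members of $\mathcal F_k$ satisfies*

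$$\gamma\big(|f|\ge\|f\|_\infty/\kappa_1\big)\ge\|f\|_\infty/\kappa_1 .$$

*Proof sketch.* By Lemma 3, the slopes reveal the linear part of $F$ and the total change of slope across each cluster. A polynomial system in $O(k^2)$ variables finds a normalized network with these data. For Lemma 9, a finite-difference identity spreads a large value of $f$ along a hyperplane, and the Lipschitz bound thickens the hyperplane to a slab. Appendix C proves both lemmas.

## 6 THE LEARNER AND PROOF OF THEOREM 1

The learner does not know which pattern belongs to a learned slope, so it tries all of them. A *node of depth $m$* consists of $m$ affinely independent patterns, each paired with a vector. Their affine hull is $\mathcal A$, and affine interpolation defines $\widehat c_J$ for every pattern $J\in\mathcal A$.

The parameters $p\le1/(16k\kappa)$ and $\mu\le1/(k+2)!$ are fixed in the proof. Put

$$\tau_m=p\,\mu^{3(k+1-m)},\qquad \delta'=\frac{\delta}{8(k+1)},\qquad n_2=\Big\lceil\frac{8(n_1+\log(1/\delta'))}p\Big\rceil,$$

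where $n_1$ is the number of examples that Proposition 7 needs for parameters $(p,\tau_0,\delta')$.

**Algorithm 1** Learning by slopes

1. Start from the empty node. At every node of depth $m\le k$:
   - Draw $n_2$ fresh examples. Keep those with $|y-\langle\widehat c_J,x\rangle|>\tau_m/\mu$ for all patterns $J\in\mathcal A$.
   - If at least $n_1$ are kept, run Proposition 7 on the first $n_1$.
   - Create a child for each pairing of a pattern outside $\mathcal A$ with a listed vector or with one of the $\widehat c_J$.
2. Apply Lemma 8 at every node, and collect the candidate networks.
3. Draw $n_3$ fresh examples. Return a candidate whose largest absolute residual on them is smallest, or zero if there is no candidate.

*Proof of Theorem 1.* The tree has depth at most $k+1$ and degree at most $9M^2$. So there are at most $g(k)$ nodes and candidates. Call a node of depth $m$ *correct* if $\|\widehat c_J-c_J\|\le\tau_m$ for all patterns $J\in\mathcal A$. The root is correct.

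*Progress.* Consider a correct node with $\gamma(U_{\mathcal A})>p$, and condition on the past. We show that it has a correct child with probability at least $1-3\delta'$.

First suppose that $\|c_{J'}-\widehat c_J\|\le\tau_m/\mu^2$ for some patterns $J'\notin\mathcal A$ and $J\in\mathcal A$. By (1), the child that adds $(J',\widehat c_J)$ has error at most $(k+2)!\,\tau_m/\mu^2\le\tau_{m+1}$. It is therefore correct.

Otherwise, compare the filter with membership in $U_{\mathcal A}$. For each pattern $J\in\mathcal A$, Markov's inequality gives

$$\gamma\big(|\langle c_J-\widehat c_J,x\rangle|>\tau_m/\mu\big)\le\mu .$$

For each $J'\notin\mathcal A$ and $J\in\mathcal A$, the Gaussian density bound gives

$$\gamma\big(|\langle c_{J'}-\widehat c_J,x\rangle|\le\tau_m/\mu\big)\le\mu .$$

So the filter agrees with membership on all $n_2$ examples, except with probability $2M^2\mu n_2$. Now

$$n_2\le g(k)\frac dp\,\mathrm{polylog}\frac{2d}{p\mu\delta}\le g(k)\Big(\frac d{p\delta}\Big)^2\mu^{-1/2}.$$

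Hence $\mu=(p\delta/d)^6/g(k)$, with a large enough $g$, makes that probability at most $\delta'$.

An exact membership filter keeps at least $n_1$ examples except with probability $\delta'$, and they are independent draws from $\mathbb P_{U_{\mathcal A}}$. On them, Proposition 7 finds the slope of some $J^*\notin\mathcal A$ to accuracy $\tau_0\le\tau_m$, except with probability $\delta'$. By (1), the corresponding child is correct.

*Stopping.* At depth $k+1$ we have $\mathcal A=\mathbb R^k$ and $U_{\mathcal A}=\emptyset$. Following correct children, with probability at least $1-\delta/2$ we reach a correct node with $\gamma(U_{\mathcal A})\le p$. Since $\tau_m\le p$, Lemma 8 then supplies a candidate $F^*$ with $\|F-F^*\|_\infty\le12k\kappa p$.

*Selection.* Take $n_3=\lceil(\kappa_1/\eta)\log(4g(k)/\delta)\rceil$, where $g(k)$ bounds the number of candidates. By Lemma 9, except with probability $\delta/4$, every candidate of uniform error above $\eta$ has a residual above $\eta/\kappa_1$.

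The function $F-F^*$ is homogeneous and depends on at most $2k$ directions. Except with probability $\delta/4$, all its residuals are therefore at most

$$12k\kappa p\big(\sqrt{2k}+\sqrt{2\log(4n_3/\delta)}\big).$$

This is at most $\eta/\kappa_1$ for $p=\eta/\big(g(k)\log\frac2{\eta\delta}\big)$ with a large enough $g$. The returned network then has uniform error at most $\eta$.

*Complexity.* Each node draws $n_2=g(k)(d/\eta)\,\mathrm{polylog}\frac{2d}{\eta\delta}$ examples and filters each in $O(Md)$ operations. Proposition 7, Lemma 8 and the selection step also fit within the stated bounds. All loops are capped, so the bounds hold on every outcome.

Finally, homogeneity in at most $2k$ directions gives $\mathbb E(F-\widehat F)^2\le2k\|F-\widehat F\|_\infty^2$. Taking $\eta=\sqrt{\varepsilon/(2k)}$ proves the last assertion. □

## 7 CONCLUSION

At fixed width, signed bias-free ReLU networks can be learned properly, in nearly linear time, from a nearly optimal number of examples for uniform error. Exact labels are essential to the filter, and homogeneity is essential to the signal, so the proof covers neither noise nor biases. We have not optimized the polynomial in $2^{\mathrm{poly}(k)}$. When $k$ is large compared with $\log(d/\varepsilon)$, other algorithms in Table 1 can be faster. The best width factor at this rate remains open.

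## AI USE STATEMENT

An AI system developed the proofs and wrote this paper. They have not been independently refereed.

## REFERENCES

Anonymous. Proper learning of signed narrow ReLU networks. Under review at ICLR 2027, 2026.

J. Berner, P. Grohs, and F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. In *ICLR*, 2023.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*, 1994.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4), 1989.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

S. Chen, A. Klivans, and R. Meka. Learning deep ReLU networks is fixed-parameter tractable. In *FOCS 2021*, 2022.

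S. Chen, Z. Dou, S. Goel, A. Klivans, and R. Meka. Learning narrow one-hidden-layer ReLU networks. In *COLT*, 2023.

I. Diakonikolas and D. Kane. Efficiently learning one-hidden-layer ReLU networks via Schur polynomials. In *COLT*, 2024.

I. Diakonikolas, D. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *STOC*, 2018.

I. Diakonikolas, D. Kane, V. Kontonis, and N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. In *COLT*, 2020.

I. Diakonikolas, J. Diakonikolas, P. Wang, and N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM Journal on Matrix Analysis and Applications*, 13(4), 1992.

Y. Li and Y. Liang. Learning mixtures of linear regressions with nearly optimal complexity. In *COLT*, 2018.

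Z. Liu and Y. Yan. Learning ReLU networks with few negative output weights in polynomial time. arXiv:2612.46329, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

A. Pinkus. *Ridge Functions*. Cambridge University Press, 2015.

J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13(3), 1992.

Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.

## A PROOF OF THE CLUSTER LEMMA

The lines $\mathbb Ru_i$ have fewer than $k^2$ pairwise angles, all in $[0,\pi/2]$. So for some $\alpha=3p(128k^2)^j$ with $0\le j<k^2$, no angle lies in $(\alpha,128k^2\alpha]$. Being within angle $\alpha$ is then an equivalence relation, and its classes are the clusters. Let $v_S$ be any $u_i$ with $i\in S$, and choose the signs so that $\varsigma_iu_i$ is within angle $\alpha$ of $v_{S(i)}$. Note that $3p\le\alpha\le\kappa p\le1/(16k)$.

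Fix $S$. Write $X=zv_S+X'$ with $X'\perp v_S$, and put $\overline X=-zv_S+X'$. Both points are standard Gaussian. If $\vartheta_i$ is the angle between the lines of $u_i$ and $v_S$, then

$$\langle u_i,X\rangle=\pm z\cos\vartheta_i+z_i\sin\vartheta_i,$$

with $z_i$ standard normal and $(z_i)_i$ independent of $z$. Consider the event

$$8k\alpha\le z\le16k\alpha,\qquad |z_i|<4k\ \ (i\in S),\qquad |z_i|>\frac1{4k}\ \ (i\notin S).$$

The first condition has probability at least $1.9k\alpha$, since $16k\alpha\le1$. Each other condition fails with probability at most $1/(4k)$. The event therefore has probability above $k\alpha>2p$.

For $i\in S$ we have $\tan\vartheta_i\le2\alpha$, so on this event the term $z\cos\vartheta_i$ decides the sign. For $i\notin S$ we have $\sin\vartheta_i\ge64k^2\alpha$, so the other term decides it. The patterns of $X$ and $\overline X$ thus differ by exactly $(\varsigma_i\mathbf 1\{i\in S\})_i$. With positive probability the event holds and both patterns lie in $\mathcal A$. So this vector is a direction of $\mathcal A$.

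Finally, the signs of $\langle\varsigma_iu_i,X\rangle$ and $\langle v_{S(i)},X\rangle$ agree for all $i$ except with probability $k\alpha/\pi<1-p$. Hence some $J(t)$ lies in $\mathcal A$. Every other $J(t')$ differs from it by a combination of the directions just found. □

## B PROOF OF THE RELATION LEMMA

**Procedure.** Start with an empty matrix $\widehat B$, and repeat the following $k+1$ times. From one fresh batch, form the empirical versions $\widehat\Sigma_\psi$ of all $\Sigma_\psi(\widehat B)$. For each, find a unit $a_\psi$ with $\|\widehat\Sigma_\psi a_\psi\|\ge\|\widehat\Sigma_\psi\|_{\rm op}/2$. Normalize the longest of these images and append it as a row, or stop if all are zero. The rows stay orthonormal. At the end, list $(\widehat B^\top\theta',t)$ for all $(\theta',t)$ in a $1/(4H^2)$-net of the unit sphere.

**Estimation.** By (2), for a unit $b$ the variable $\psi(w_{\widehat B})(\langle b,x\rangle^2-1)$ has subexponential norm $O(k)$ under $\mathbb P_U$. Apply Bernstein's inequality on a $1/4$-net of the sphere in $\mathbb R^d$. Batches of size $O\big(k^2\zeta^{-2}(d+\log(k|\Psi|/\delta))\big)$ then make all operator errors at most $\zeta$, except with probability $\delta/2$.

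Power iteration on $\widehat\Sigma_\psi^2$ from a random start finds $a_\psi$ in $O(\log(2d/\delta''))$ products, with failure probability $\delta''$ (Kuczyński & Woźniakowski, 1992; see also Anonymous, 2026, Lemma 6). Choose $\delta''$ so that these failures total $\delta/2$. Each product is computed from the examples in $O(kd)$ operations per example.

**Error propagation.** We construct a matrix $B$ with orthonormal rows in $V$ that tracks $\widehat B$. Let $e_\ell=\|B-\widehat B\|_{\rm op}$ after $\ell$ rows, so $e_0=0$. The Lipschitz bound on $\psi$, Cauchy–Schwarz and (2) give

$$\|\widehat\Sigma_\psi-\Sigma_\psi(B)\|_{\rm op}\le\Delta:=\zeta+K_1Re_\ell$$

for some $1\le K_1\le\mathrm{poly}(k)$. Put $\Xi=17K_1R/\lambda$ and $\zeta=\Xi^{-(k+1)}/(2H^2)$, so $1/\zeta=H^{\mathrm{poly}(k)}$.

Suppose $e_\ell\le\zeta\Xi^\ell$ and $B$ does not expose $C$. Then $\ell\le k$ and $\Delta\le2K_1R\zeta\Xi^\ell\le\lambda/8$. By Proposition 5, the chosen image $\widehat\Sigma_\psi a_\psi$ has length at least $\lambda/4$. So $\Sigma_\psi(B)a_\psi$ is nonzero. It lies in $V$ and is orthogonal to the rows of $B$. Append its normalization to $B$. The two new rows differ by at most $8\Delta/\lambda$, whence

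$$e_{\ell+1}\le e_\ell+8\Delta/\lambda\le\zeta\Xi^{\ell+1}.$$

Thus $B$ exposes $C$ at some $\ell\le k+1$, with $e_\ell\le1/(2H^2)$. Pad the exposing vector $\theta$ with zeros for any later rows of $\widehat B$. By (2), replacing $B$ by $\widehat B$ increases $\|\langle\theta,w\rangle\|_C$ by at most $\sqrt{k+2}\,e_\ell\le1/(2H)$. Rounding to the net adds at most $(\sqrt{k+2}+H)/(4H^2)\le1/(2H)$. The total is at most $2/H$. □

## C PROPER OUTPUT AND VALIDATION

### C.1 Proof of Lemma 8

Enumerate all partitions of $[k]$, signs $\varsigma_i$, and signs $o_S$. Skip a choice unless every $J(t)$ lies in $\mathcal A$. We analyze the choice given by Lemma 3, with $o_S\sum_{i\in S}a_i\ge0$. For this choice,

$$c_{J(t)}=b_0+\sum_St_Sb_S,\qquad b_0=\frac12\sum_ia_iu_i,\qquad b_S=\frac12\sum_{i\in S}a_i\varsigma_iu_i .$$

Averaging $\widehat c_{J(t)}$ and $t_S\widehat c_{J(t)}$ over $t$ gives estimates $\widehat b_0$ and $\widehat b_S$ with error at most $p$.

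Put $\eta_1=2\kappa p$. Consider the following system in scalars $a_i'$ and vectors $v_S'$:

$$\sum_i|a_i'|\le1,\qquad\|v_S'\|\le1,\qquad o_S\sum_{i\in S}a_i'\ge0,$$

$$\Big\|\frac12\sum_ia_i'\varsigma_iv'_{S(i)}-\widehat b_0\Big\|\le\eta_1,\qquad\Big\|\frac12\sum_{i\in S}a_i'v_S'-\widehat b_S\Big\|\le\eta_1 .$$

A solution defines a network $F'(x)=\sum_ia_i'\sigma(\langle\varsigma_iv'_{S(i)},x\rangle)$ in $\mathcal F_k$. Since $\sigma(t)=(t+|t|)/2$, every such network is within $(k+1)\eta_1$, in uniform norm, of

$$\langle\widehat b_0,x\rangle+\sum_So_S|\langle\widehat b_S,x\rangle| .$$

The values $(a_i,v_S)$ solve the system, and their network is within $\eta_1$ of $F$. Hence every solution has $\|F-F'\|_\infty\le(2k+3)\eta_1$.

Projecting the $v'_S$ onto the span of $\widehat b_0$ and the $\widehat b_S$ preserves all constraints. We may therefore use orthonormal coordinates on this span, leaving $O(k^2)$ variables in $[-1,1]$. There are $O(2^k)$ polynomial inequalities, of degree at most four. Feasibility of $m$ inequalities of degree at most $D\ge2$ in $n$ real variables can be decided in $(mD)^{O(n)}$ arithmetic operations and comparisons (Renegar, 1992). Here that is $g(k)$.

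Bisect each coordinate with this test, starting at zero. This finds a box of side at most $p/(k+1)$ that contains a solution and lies in one closed orthant. Output the network given by the corner nearest the origin. That corner satisfies both norm constraints, and its network is within $2p\le\eta_1$ of the solution's. The total error is at most $(2k+4)\eta_1\le12k\kappa p$. □

### C.2 Proof of Lemma 9

The function $f$ is $2$-Lipschitz and is a sum of $m=2k$ terms, the $i$th depending only on $\langle u_i,x\rangle$ for a unit vector $u_i$. Work in the span of these vectors, of dimension $n\le m$. Let $b=\|f\|_\infty\le2$ be attained at $x_0$.

Draw $h_i$ independently and uniformly from the unit ball of $u_i^\perp$. Differencing along $h_i$ annihilates the $i$th term. This gives a classical identity for sums of ridge functions (see Pinkus, 2015):

$$\sum_{I\subseteq[m]}(-1)^{|I|}f\Big(x_0+\sum_{i\in I}h_i\Big)=0 .$$

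So for some nonempty $I$, the corresponding term has magnitude at least $2^{-m}b$ with probability at least $2^{-m}$. Pick $i\in I$, and fix the other $h_j$ so that this remains true over $h_i$ alone. We obtain a point $x_1$ with $\|x_1\|\le m$ such that $|f(x_1+h)|\ge2^{-m}b$ on a $2^{-m}$ fraction of the unit ball of $u_i^\perp$.

Thicken this set by $2^{-m}b/4$ in each of the directions $\pm u_i$. On the resulting set, $|f|\ge2^{-m-1}b$. Its volume is at least $2^{-2m-1}b\,\omega_{n-1}$, where $\omega_{n-1}\ge m^{-O(m)}$ is the volume of the unit ball in dimension $n-1$ and $\omega_0=1$. It lies in the ball of radius $m+2$, where the Gaussian density is at least $2^{-O(m^2)}$. □

## D PROOF OF THEOREM 2

In this appendix $c,c'>0$ are small absolute constants.

**Lower bounds in (a) and (b).** Write $x=(z,x')\in\mathbb R\times\mathbb R^{d-1}$. For a unit $v$ and $\alpha\le1$, the network

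$$F_v(x)=\tfrac15\big[\sigma(z+\alpha\langle v,x'\rangle)+\sigma(z-\alpha\langle v,x'\rangle)-2\sigma(z)\big]=\tfrac15\big(\alpha|\langle v,x'\rangle|-|z|\big)_+$$

belongs to $\mathcal F_3$. Suppose $|\langle v,v'\rangle|\le\sqrt3/2$. Evaluating at $z=0$ and a suitable unit $x'\perp v'$ gives $\|F_v-F_{v'}\|_\infty\ge\alpha/10$. Lemma 9 with $k=3$ then gives $\mathbb E(F_v-F_{v'})^2\ge c\alpha^3$. Take $\alpha=21\eta$ in (a), and a large constant times $\varepsilon^{1/3}$ in (b). A successful output then determines a unit $\widehat v$ with $|\langle\widehat v,v\rangle|>\sqrt3/2$.

Let $v$ be uniform on the sphere. Among $N$ examples, let $I$ index those with nonzero labels. Given only $z_1,\dots,z_N$, the events $j\in I$ are independent, with probabilities $\mathbb P(|\mathcal N(0,1)|>|z_j|/\alpha)$. Integrating over the $z_j$ shows that the mean size and the conditional entropy of $I$ are both $O(\alpha N)$. Apply Markov's inequality to $|I|$ and to $-\log\mathbb P(I\mid z_1,\dots,z_N)$. With probability at least $3/4$, $I$ belongs to a family of $e^{O(\alpha N)}$ sets of size $O(\alpha N)$, and this family is determined by the $z_j$.

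Suppose $N\le c'd/\alpha$, so these sets have size at most $d/10$. Fix all inputs, the learner's randomness, and one set $I_0$ in the family. Run the learner with the true labels on $I_0$ and zeros elsewhere. Its estimate $\widehat v$ depends only on the projection $Pv$ onto the span of $\{x'_j:j\in I_0\}$. Given $Pv$, the direction of $v-Pv$ is uniform in the complement. By concentration on the sphere, $\|Pv\|\le1/2$ and $|\langle\widehat v,v-Pv\rangle|\le1/4$, except with probability $e^{-cd}$. On that event, $|\langle\widehat v,v\rangle|\le3/4<\sqrt3/2$.

A union bound over the family shows that the success probability is at most $1/4+e^{O(\alpha N)-cd}$. This is below $2/3$ for small $c'$ and large $d$.

**Upper bound in (b).** For fixed $F$, the sets $\{F'\ne F\}$ with $F'\in\mathcal F_k$ are described by a fixed Boolean formula in $2^{O(k)}$ halfspaces. Their VC dimension is thus at most $g(k)d$. After $g(k)(d/p)\log(2/p)$ examples, with probability $2/3$ every consistent $F'$ has $\gamma(F'\ne F)\le p$ (Blumer et al., 1989). Lemma 9 gives $\|F-F'\|_\infty\le\kappa_1p$. The disagreement set is a cone in at most $2k$ dimensions, so $\mathbb E(F-F')^2\le2k\kappa_1^2p^3$. Take $p=\varepsilon^{1/3}/g(k)$.

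**The reduction in (c).** An $m$-sector function can be written as $h(x)=\sum_{i=0}^{m-1}(-1)^i\operatorname{sgn}\langle u_i,x\rangle$, where the unit vectors $u_i$ lie in its plane at consecutive angles $\pi/m$. Indeed, for odd $m$ this sum changes sign under rotation by $\pi/m$ and jumps by $2$ across each boundary. Add a Gaussian coordinate $z$, and for $\alpha\le1$ define

$$F(x,z)=\frac1{4m}\sum_{i=0}^{m-1}(-1)^i\big[\sigma(\langle u_i,x\rangle+\alpha z)-\sigma(\langle u_i,x\rangle)\big]\in\mathcal F_{2m}.$$

Outside an event of probability at most $m\alpha$, adding $\alpha z$ changes no sign. Then $F(x,z)=\alpha z(1+h(x))/(8m)$, which can be computed from an example of $h$.

Set $\varepsilon=c(\alpha/m)^2$. The assumed sample bound $N$ satisfies

$$Nm\alpha=O\big(G(2m)(d+1)^Km^2\varepsilon^b\big).$$

Assuming without loss that $G\ge1$, this is at most $1/100$ for some $\varepsilon=(2G(2m)md)^{-O((K+1)/b)}$. The simulated sample then equals a true sample of $F$ with probability at least $99/100$, and the learner runs in time $G'(m)d^{K'}$.

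To predict $h(x)$, draw $z$ and output the sign of $4m\widehat F(x,z)/(\alpha z)-1/2$. An error requires $|z|<1/100$, or the exceptional event above, or $|\widehat F-F|\ge\alpha/(800m)$. When the learner succeeds and $c$ is small, these events have total probability at most $1/10$.

**Statistical query hardness.** We follow Diakonikolas et al. (2020). The angular frequencies of $h$ are odd multiples of $m$, so $h$ is orthogonal to all polynomials of degree below $m$. If $h,h'$ have planes with orthonormal row bases $B,B'$, the Hermite expansion gives $|\mathbb E\,hh'|\le\|B'B^\top\|_{\rm op}^m$. Random choice gives $2^{\Omega(\sqrt d)}$ planes for which all these norms are at most $d^{-1/4}$. For fixed $m$ and large $d$, the class therefore has statistical query dimension at least $\lfloor d^{m/4}\rfloor$. Learning a Boolean class of dimension $D$ requires $D^{\Omega(1)}$ queries or tolerance $D^{-\Omega(1)}$ (Blum et al., 1994). □
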